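# A short convergence proof and a corrected error bound for the distributed gradient method with sparsified directed communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Fodor, Jakovetić, Krejić, Krklec Jerinkić and Škrbić analysed a distributed gradient method in which each node transmits at iteration $k$ with probability $p_k$. Their theorem assumes strongly convex, twice differentiable costs with Lipschitz gradients and a sufficiently small constant step size. It bounds the expected distance to the minimizer of a penalty problem. Under the same assumptions, we give a short proof based on a single one-step inequality. The expected distance tends to zero if $p_k\to1$, and does so R-linearly if $p_k\to1$ geometrically. The third part of the theorem concerns $p_k\ge p_{min}$ and iterates bounded in expected norm, and asserts a residual error of order $(1-p_{min})^2$. We show by a two-node example that this part is false as printed. We prove instead a bound of order $(1-p_{min})/(1-\theta)$, where $\theta$ is the contraction factor under full communication. The example attains this order.

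**Keywords:** Distributed optimization, Sparsified communication, Contraction mapping, R-linear convergence

## 1 Introduction

The distributed gradient method [1, 2] lets a network minimize a sum of local costs by combining local gradient steps with averaging among neighbors. Its communication cost can be reduced by letting nodes stay silent at random. Fodor et al. [3] study several such schemes. Their main theoretical result, [3, Theorem 2.1], concerns the first order method with unidirectional communication (FUI), in which a silent node still uses the messages it receives.

This paper gives a shorter proof of that result. The argument in [3] rests on three lemmas: an unrolled error recursion, a bound on the iterates, and a bound on the gradient error. The bound on the iterates needs a second recursion and norm estimates for random weight matrices. Two lemmas on convolutions of sequences are then quoted from other papers. We use one inequality for the expected error and one scalar induction. No preliminary bound on the iterates is needed, because the term it would control is absorbed into the contraction factor. Random matrices and convolutions do not appear.

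Parts (a) and (b) of [3, Theorem 2.1] are obtained in full, with an explicit rate in (b). Part (c) cannot be proved as printed, because it is false. We prove a corrected version under the same hypotheses, and show that both changes made in it are necessary.

Subsection 1.1 reviews earlier work. Subsections 2.1 and 2.2 fix the model and the method, and Subsection 2.3 contains the theorem and its complete proof. The counterexample is given in Subsection 3.1 and further consequences in Subsection 3.2. Section 4 concludes.

### 1.1 Related work

Activation probabilities that increase to one were studied in [4] for a projected gradient method on a compact set, and in [5] for a second order method. Both papers use bidirectional communication and draw on the growing-sample methods of [6]. The analysis in [3] follows this line, and takes its two sequence lemmas from [5] and [7]. We know of no other proof of [3, Theorem 2.1], and of no earlier correction of its part (c).

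The tools used here are not new. The interpretation of the distributed gradient method as gradient descent on a penalty function appears in [2, 4], and the comparison of FUI with the exact gradient step is taken from [3]. Contraction estimates for gradient steps and scalar recursions such as (11) below are classical; see [8]. The closest work in technique is that of Larsson and Michelusi [9]. They treat decentralized gradient descent, including link failures, as a noisy contraction, and they too absorb noise that grows with the iterate into the contraction factor. Their noisy contraction theorem is a mean square statement for conditionally centered noise with fixed parameters. The perturbation in FUI is biased and its size varies with $k$. We work with first moments, where the triangle inequality suffices and the bias needs no separate treatment.

## 2 Methods

### 2.1 Optimization and network models

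Each of the $n$ nodes of a graph $G$ holds a cost $f_i:\mathbb R^s\to\mathbb R$, and the common goal is

$$\min_{t\in\mathbb R^s}\ \sum_{i=1}^n f_i(t). \tag{1}$$

Let $W$ be a symmetric, doubly stochastic $n\times n$ matrix with positive diagonal, whose off-diagonal entries are positive exactly on the edges of $G$. Its largest eigenvalue is $1$, and its smallest is denoted by $\lambda_n(W)$. For $x=(x_1^T,\dots,x_n^T)^T\in\mathbb R^{ns}$, put $F(x)=\sum_i f_i(x_i)$ and $\mathbb W=W\otimes I_s$. Given a step size $\alpha>0$, the penalty reformulation of (1) is

$$\min_{x\in\mathbb R^{ns}}\ \Psi(x):=F(x)+\frac1{2\alpha}\,x^T(I-\mathbb W)x. \tag{2}$$

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

### 2.2 Algorithmic framework

Let $z_j^k\in\{0,1\}$ indicate whether node $j$ transmits at iteration $k$. These variables are independent, with $\mathrm{Prob}(z_j^k=1)=p_k$. From a deterministic initial point $x^0$, method FUI computes

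$$x_i^{k+1}=x_i^k-\alpha\nabla f_i(x_i^k)-\sum_{j=1}^n W_{ij}\,z_j^k\,(x_i^k-x_j^k). \tag{3}$$

Only neighbors of $i$ contribute to the sum. The iterate $x^k$ is a function of the indicators from iterations $0,\dots,k-1$. It is therefore independent of each $z_j^k$. It also takes finitely many values, so all expectations below are finite.

### 2.3 Convergence analysis

The hypotheses are those of [3].

**Assumption 2.1.**

*(a) Every $f_i$ is twice differentiable and $\mu$-strongly convex, with an $L$-Lipschitz gradient, where $0<\mu\le L$.*

*(b) $G$ is a simple, connected, undirected graph.*

*(c) $0<\alpha<\min\left\{\frac1{2L},\frac{1+\lambda_n(W)}{L}\right\}$.*

Then $\Psi$ is strongly convex and has a unique minimizer $x^\bullet$. By (c),

$$\theta:=\max\{1-\alpha\mu,\ \alpha L-\lambda_n(W)\}\in(0,1). \tag{4}$$

This is the same number $\theta$ as in [3, Lemma 2.2].

**Theorem 2.1.** *Let Assumption 2.1 hold and let $\{x^k\}$ be given by (3).*

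*(a) If $p_k\to1$, then*

$$\lim_{k\to\infty}E\|x^k-x^\bullet\|=0. \tag{5}$$

*(b) If $p_k=1-\delta^{k+1}$ with $\delta\in(0,1)$, then for every $\gamma\in(\theta,1)$ with $\gamma\ge\delta$,*

$$E\|x^k-x^\bullet\|=O(\gamma^k). \tag{6}$$

*(c) If $p_k\ge p_{min}$ and $E\|x^k\|\le C_1$ for all $k$, where $p_{min}\in(0,1)$, then for all $k$,*

$$E\|x^k-x^\bullet\|\le\theta^k\|x^0-x^\bullet\|+(1-p_{min})\,\frac{2\sqrt n\,C_1}{1-\theta}. \tag{7}$$

Parts (a) and (b) contain the corresponding statements of [3]. In place of (7), part (c) of [3, Theorem 2.1] asserts

$$E\|x^k-x^\bullet\|\le\theta^k\|x^0-x^\bullet\|+(1-p_{min})^2\,C_2,\qquad C_2=\frac{2nC_1}{\alpha\mu}. \tag{8}$$

We disprove (8) in Subsection 3.1.

For the proof, write $a_k=E\|x^k-x^\bullet\|$, $q_k=1-p_k$ and $c=2\sqrt n$.

**Lemma 2.2.** *Under Assumption 2.1, for all $k$,*

$$a_{k+1}\le\theta a_k+c\,q_k\,E\|x^k\|. \tag{9}$$

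*Proof.* The map $T(x)=x-\alpha\nabla\Psi(x)=\mathbb Wx-\alpha\nabla F(x)$ fixes $x^\bullet$. Its Jacobian $\mathbb W-\alpha\nabla^2F(x)$ is symmetric with spectrum in $[\lambda_n(W)-\alpha L,\,1-\alpha\mu]$, and so has norm at most $\theta$. By the mean value inequality, $\|T(x)-x^\bullet\|\le\theta\|x-x^\bullet\|$.

By (3), the $i$-th block of $x^{k+1}-T(x^k)$ is $\sum_jW_{ij}(1-z_j^k)(x_i^k-x_j^k)$. The triangle inequality gives

$$\|x^{k+1}-x^\bullet\|\le\theta\|x^k-x^\bullet\|+\sum_{i,j}W_{ij}(1-z_j^k)\left(\|x_i^k\|+\|x_j^k\|\right). \tag{10}$$

Take expectations. By independence, each factor $1-z_j^k$ may be replaced by $q_k$. The rows and columns of $W$ sum to one, so the last term has expectation $2q_kE\sum_i\|x_i^k\|\le2\sqrt n\,q_kE\|x^k\|$. □

*Proof of Theorem 2.1.* For $0\le\rho<\gamma$ and $B\ge0$,

$$a_{k+1}\le\rho a_k+B\gamma^k\ \ (k\ge K)\quad\Longrightarrow\quad a_k\le\rho^{k-K}a_K+\frac{B\gamma^k}{\gamma-\rho}\ \ (k\ge K). \tag{11}$$

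Indeed, $b_k=a_k-B\gamma^k/(\gamma-\rho)$ satisfies $b_{k+1}\le\rho b_k$ and $b_K\le a_K$.

Part (c) follows from (9) and (11) with $K=0$, $\rho=\theta$, $\gamma=1$ and $B=c(1-p_{min})C_1$.

For (a) and (b), insert $E\|x^k\|\le a_k+\|x^\bullet\|$ into (9):

$$a_{k+1}\le(\theta+cq_k)\,a_k+c\|x^\bullet\|\,q_k. \tag{12}$$

Let $\gamma=1$ in case (a), let $\gamma$ be as stated in case (b), and fix $\rho\in(\theta,\gamma)$. Since $q_k\to0$, we have $\theta+cq_k\le\rho$ for all large $k$.

In case (a), the last term of (12) is eventually below any given $B>0$. Thus (11) gives $\limsup_k a_k\le B/(1-\rho)$ for every $B>0$, which is (5).

In case (b), $q_k\le\gamma^k$. Thus (11) applies with $B=c\|x^\bullet\|$ and gives (6). □

## 3 Results and Discussion

Nothing in this section is needed for the proof of Theorem 2.1.

### 3.1 Analysis of the bound in part (c)

The bound (7) has $1-p_{min}$ where (8) has its square, and $1-\theta$ where (8) has $\alpha\mu$. One family of examples shows that both changes are necessary.

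**Proposition 3.1.** *Let $\theta\in[3/4,1)$ and $0<q\le1-\theta$. There is an instance satisfying Assumption 2.1, with $n=2$, $s=1$, $\alpha\mu=1/4$ and with $\theta$ as the value of (4), that has the following property. If $x^0=x^\bullet$ and $p_k=1-q$ for all $k$, then $\|x^k\|\le42$ for all $k$ and all outcomes, and*

$$\liminf_{k\to\infty}E\|x^k-x^\bullet\|\ge\frac{q}{4(1-\theta)}. \tag{13}$$

*Proof.* Put $w=\theta/2+3/8\in[3/4,7/8)$ and $b=1+8w$. Take

$$W=\begin{pmatrix}1-w&w\\ w&1-w\end{pmatrix},\qquad f_1(t)=\tfrac12(t-b)^2,\qquad f_2(t)=\tfrac12(t+b)^2,\qquad\alpha=\tfrac14 .$$

Here $\mu=L=1$ and $\lambda_2(W)=1-2w>-3/4$, so Assumption 2.1 holds. The value of (4) is $2w-3/4=\theta$. Substitution into $\nabla\Psi=0$ shows that $x^\bullet=(1,-1)^T$.

Define $u_k$ and $y_k$ by $x^k=(u_k+1+y_k,\ u_k-1-y_k)^T$, so that $u_0=y_0=0$. The update (3) becomes

$$u_{k+1}=\tfrac34u_k+w(z_1^k-z_2^k)(1+y_k),\qquad y_{k+1}=\begin{cases}-\theta y_k,& z_1^k+z_2^k=2,\\ w-(w-\frac34)y_k,& z_1^k+z_2^k=1,\\ 2w+\frac34y_k,& z_1^k+z_2^k=0.\end{cases} \tag{14}$$

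Each of the three cases preserves $|y_k|\le7$. Consequently $|u_{k+1}|\le\frac34|u_k|+7$, and so $|u_k|\le28$. It follows that $\|x^k\|^2=2u_k^2+2(1+y_k)^2\le1696<42^2$.

Let $m_k=E|y_k|$ and $p=1-q\ge3/4$. The first two cases in (14) have probabilities $p^2$ and $2pq$, and are selected independently of $y_k$. Discarding the third case, we get

$$m_{k+1}\ge p^2\theta\,m_k+2pq\left(\tfrac34-\tfrac18m_k\right)\ge(\theta-3q)\,m_k+q\ge(4\theta-3)\,m_k+q.$$

The second inequality uses $p^2\theta\ge\theta-2q$ and $\frac32p\ge1$, and the third uses $q\le1-\theta$. Since $0\le4\theta-3<1$, iteration gives $\liminf_k m_k\ge q/(4-4\theta)$. Finally, $\|x^k-x^\bullet\|\ge|y_k|$. □

These examples satisfy the hypotheses of part (c) with $p_{min}=1-q$ and $C_1=42$, so $C_2=672$. The first term on the right of (8) vanishes, whichever contraction factor is used in it.

- **The square must be removed.** Take $\theta=3/4$ and $q=10^{-3}$. The lower limit in (13) is at least $10^{-3}$, whereas (8) bounds every error by $6.72\cdot10^{-4}$. Letting $q\to0$ shows that no larger constant rescues an exponent greater than one.
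- **The denominator must also change.** Take $q=1-\theta=10^{-4}$. The lower limit is at least $1/4$, whereas $(1-p_{min})C_2=0.0672$. So (8) remains false with the square removed.

On the whole family, (7) gives the upper bound $119\,q/(1-\theta)$, which matches (13) up to an absolute constant.

The two discrepancies can be traced in [3]. The constant $C_e$ of Lemma 2.4 there contains a factor $1-p_{min}$ that the proof of the lemma does not supply. The passage to inequality (46) there replaces $\alpha/(1-\theta)$ by $1/\mu$, which requires $\theta=1-\alpha\mu$.

### 3.2 Further consequences

Comparison of the right-hand sides shows that (7) implies the printed bound (8) whenever

$$1-p_{min}\ge\frac{\alpha\mu}{\sqrt n\,(1-\theta)}.$$

If $\alpha(L+\mu)\le1+\lambda_n(W)$, then $\theta=1-\alpha\mu$ and the residual term in (7) equals $(1-p_{min})C_2/\sqrt n$. Under Assumption 2.1, this is the case for every positive semidefinite $W$.

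The boundedness hypothesis in (c) is automatically satisfied when $p_{min}$ is close enough to one. If $p_k\ge p_{min}$ for all $k$ and $\rho:=\theta+2\sqrt n\,(1-p_{min})<1$, then (12) and (11) give

$$E\|x^k-x^\bullet\|\le\rho^k\|x^0-x^\bullet\|+(1-p_{min})\frac{2\sqrt n\,\|x^\bullet\|}{1-\rho}.$$

Finally, the proof of Theorem 2.1 uses only that each $z_j^k$ has mean $p_k$ and is independent of $x^k$. The transmissions within one iteration may therefore be arbitrarily correlated.

## 4 Conclusions

Under Assumption 2.1, the convergence of FUI in expected norm follows from the single inequality (9), in every dimension $s$. This yields parts (a) and (b) of the theorem of Fodor et al. without a boundedness lemma or quoted results on sequences. Part (c) of that theorem is false as printed. The same inequality proves it with a residual of order $(1-p_{min})/(1-\theta)$, and this order is attained on two nodes.
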